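\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{condition}{\textbf{Condition}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Near-Optimal Runtime for Hierarchical Gradient Coding with Heterogeneous Independent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical gradient coding, workers reach a master through edge nodes, and nodes of both kinds may straggle. The goal is a short iteration, but known hierarchical designs optimize only among threshold codes. We study the optimum over loads, data placements and codes. The system is any tree with $N$ nodes and depth $L$, whose nodes have independent, heterogeneous delays that grow at most linearly with load and message length. First, for any deadline $t$, we construct in polynomial time a code that finishes by $(6^L+L-1)t$ with at least the probability with which any competing code finishes by $t$. Here the competitor may be nonlinear, and each of its nodes sends one predetermined gradient-sized message. Second, we prove the same statement with factor $O(34^L)$ when message lengths are also optimized, against linear codes with full-rank edge encoders. Under an aging condition met by the usual exponential and retransmission delays, both results give constant-factor approximations of the minimum expected runtime at any fixed depth. Third, under the aging condition and for delays that do not depend on message lengths, we allow arbitrary processing at the edge nodes. The arrivals at the master are then correlated, and we approximate the minimum expected runtime within $2^{O(L)}\log\log N$.
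\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{radient} coding \cite{tandon} replicates training data so that a master can recover a full gradient without waiting for its slowest workers. In edge systems the workers report to intermediate nodes, and a late intermediate node delays every worker below it. Tang, Li, Chen and Chen \cite{tang} studied the load needed to tolerate $s_e$ late edge nodes and $s_w$ late workers per edge node. They then posed the problem of minimizing the expected iteration time of a heterogeneous system.

Their algorithm replaces each random delay by its mean and searches over $(s_e,s_w)$, with equal loads and full-length messages. They left unequal loads and communication cost to future work. Gholami et al.\ \cite{gholami} later treated communication cost, again for prescribed numbers of stragglers. These results do not say how short an iteration can be when the whole design is free. That question has two difficulties.
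\begin{itemize}
\item A lower bound must hold for all overlapping placements. Under random delays, the replication that a sub-dataset needs depends on the sizes of the sets containing it, and these sizes may differ by orders of magnitude.
\item The layers interact. An edge node that decodes is itself an unreliable worker, and its success probability, which may be close to $0$ or to $1$, is a design choice. An edge node that forwards makes the arrivals of its workers dependent.
\end{itemize}

We treat both difficulties on every finite tree, assuming independent node delays that grow at most linearly with load and message length. Data are placed in advance, and each worker reports once. Our contributions are as follows.
\begin{itemize}
\item We bound the recovery probability of a node by additive \emph{effective loads} of its children, for arbitrary placements and message lengths (Theorem~\ref{t:trade}).
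\item We give a polynomial-time design that matches the success probability of every code with predetermined full-length messages, after stretching the deadline by $6^L+L-1$. This factor is $37$ in the two-layer model of \cite{tang}. With factor $O(34^L)$, the design also chooses message lengths and competes with all linear codes having full-rank edge encoders (Theorem~\ref{t:main}).
\item Under an aging condition, we deduce guarantees for the expected runtime. In the model of \cite{tang} the ratio is $148+\epsilon$, whatever the number of nodes and their parameters (Corollary~\ref{c:mean}).
\item Under the aging condition and length-independent delays, we come within $2^{O(L)}\log\log N$ of the best expected runtime with no restriction on the edge nodes (Theorem~\ref{t:all}).
\end{itemize}
The closest earlier guarantee that we know of for heterogeneous random delays concerns one layer of shifted-exponential workers, and it has a logarithmic gap \cite{li}. We have not optimized our constants, and we report no experiments.

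\textbf{Roadmap}. Section~\ref{s:model} gives the model and the trade-off. Section~\ref{s:code} describes the codes, and Section~\ref{s:time} optimizes the runtime. Section~\ref{s:rel} discusses related works and Section~\ref{s:con} concludes. The runtime theorems are proved in the appendices.

\section{System Model and Stochastic Trade-off}\label{s:model}
\textbf{Notation}. We write $[K]=\{1,\dots,K\}$ and $\tau(s)=-\ln(1-e^{-s})$. The function $\tau$ is decreasing, and $1-e^{-\tau(s)}=e^{-s}$. \emph{Tilting} a law by a positive function means multiplying by that function and normalizing.

\subsection{System Model}
The system is a rooted tree with $N$ nodes. The root is the master, the leaves are workers and have depth $L$, and the other nodes are edge nodes. There are $K$ sub-datasets with partial gradients $g_k\in\mathbb R^d$.

A \emph{code} fixes for each node $v$ a message $Y_v$ of length $b_v$, which is a function of $g_1,\dots,g_K$. For the master, $Y_v=\sum_kg_k$. Let $S_v$ be the set of indices on which $Y_v$ depends, and call $\ell_v=|S_v|$ the load of $v$. Nodes with $S_v=\emptyset$ are unused. A worker computes its message from its data. Any other node waits until the messages received from its children determine its own. We consider two classes of codes.
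\begin{itemize}
\item $\mathcal C_0$: every message has length $d$, and the functions are arbitrary.
\item $\mathcal C_1$: the lengths are free, $Y_v=\sum_{k\in S_v}M_{v,k}g_k$, and at each edge node every $M_{v,k}$, $k\in S_v$, has rank $b_v$.
\end{itemize}
The codes of \cite{tang} lie in both classes, and the straggler codes of \cite{gholami} lie in $\mathcal C_1$. For $L=1$ the rank condition is vacuous.

Suppose that the messages of a set $F$ of children determine $Y_v$. In $\mathcal C_0$, the sets $S_u$, $u\in F$, must cover $S_v$. In $\mathcal C_1$, setting all gradients except $g_k$ to zero and comparing ranks gives
\begin{equation}\label{e:cut}
\sum_{u\in F:\,k\in S_u}b_u\ge b_v\qquad\text{for all }k\in S_v .
\end{equation}

\subsection{Computational Trade-off}
Consider one node with a finite index set $\Omega$. Child $u$ holds $S_u\subseteq\Omega$ with $\ell_u=|S_u|\ge1$, and its message has relative length $\beta_u\in(0,1]$. Its arrival indicator $\omega_u$ has mean $\sigma_u$, and the indicators are independent. Put $V_u=\beta_u\omega_u$ and
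\[
B_k=\Big\{\sum_{u:\,k\in S_u}V_u\ge1\Big\},\qquad B=\bigcap_{k\in\Omega}B_k .
\]
Let $\lambda_u=-\ln(1-\sigma_u)$ and
\[
\psi_u(\varphi)=\varphi^{-1}\ln\E e^{\varphi V_u},\qquad \psi_u(-\infty)=\operatorname{ess\,inf}V_u .
\]
Since $\ln\E e^{\varphi V_u}$ is convex and vanishes at $0$, the function $\psi_u$ is nondecreasing, with values in $[0,1]$. For the same reason, the mean of $V_u$ after tilting by $e^{\varphi V_u}$ is at least $\psi_u(\varphi)$ if $\varphi>0$, and at most $\psi_u(\varphi)$ if $\varphi<0$.

Given $\eta>0$, put $s_u=\eta\ell_u$ and define three \emph{weights}:
\begin{align*}
\theta^0_u&=\min\{1,\lambda_u/\tau(s_u)\},\\
\theta^-_u&=\psi_u(-\tau(s_u))\,\mathbf 1[s_u\le1],\\
\theta^+_u&=\psi_u(s_u)\,\mathbf 1[s_u>1].
\end{align*}
For $\eta=0$ we set $\theta_u^0=\mathbf 1[\sigma_u=1]$, $\theta_u^-=\psi_u(-\infty)$ and $\theta_u^+=0$. The weight $\theta^0$ is used only when all $\beta_u=1$. The \emph{effective load} of $u$ is $\ell_u\theta_u$. We write $\kappa^0,\kappa^-,\kappa^+$ for the three total effective loads.

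\begin{theorem}\label{t:trade}
For every placement and every $\eta>0$,
\begin{equation}\label{e:tb}
\Pr(B)\le\exp\{-\eta(|\Omega|-2\kappa^--\kappa^+)\}.
\end{equation}
If all $\beta_u=1$, then also
\begin{equation}\label{e:ta}
\Pr(B)\le\exp\{-\eta(|\Omega|-\kappa^0)\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to one index.} Number the children so that $\ell_1\ge\dots\ge\ell_n$. Let $f_k^n=\mathbf 1_{B_k}$ and
\[
f_k^{u-1}=\big(\E_u(f_k^u)^{s_u}\big)^{1/s_u},
\]
where $\E_u$ averages over $\omega_u$. Only the $\ell_u$ functions $f_k^u$ with $k\in S_u$ depend on $\omega_u$. H\"older's inequality therefore gives $\E_u\prod_k(f_k^u)^\eta\le\prod_k(f_k^{u-1})^\eta$, and hence
\begin{equation}\label{e:holder}
\Pr(B)\le\prod_k(f_k^0)^\eta .
\end{equation}
Fix $k$ and drop it from the notation. Children that do not hold $k$ leave $f$ unchanged, so we discard them and renumber the rest in the same order.

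\emph{Step 2: change of scale.} Let $f,q,\Theta\in[0,1]$. We claim that if
\begin{equation}\label{e:scale}
1-f^s\ge q\,e^{-\Theta\tau(s)}
\end{equation}
holds for some $s>0$, then it holds for every $s'\ge s$. Put $\nu=s'/s$ and $\chi(x)=1-(1-x)^\nu$. This function is increasing and concave on $[0,1]$, and $\chi(qx)\ge q\chi(x)$. The function $a\mapsto-\ln\chi(e^{-a})$ vanishes at $0$. It is convex, because its derivative
\[
\Big(\int_0^1\Big(1+\frac{y}{e^a-1}\Big)^{\nu-1}dy\Big)^{-1}
\]
is nondecreasing. Thus $\chi(x^\Theta)\ge\chi(x)^\Theta$, and
\[
1-f^{s'}=\chi(1-f^s)\ge q\,\chi(e^{-\tau(s)})^\Theta=q\,e^{-\Theta\tau(s')}.
\]

\emph{Step 3: change of measure.} Suppose that each $\omega_u$ with $u>w$ is given a new law whose density with respect to the old one is at most $e^{\theta_u\tau(s_u)}$, where $\Theta=\sum_{u>w}\theta_u\le1$. For $u\ge w$, let $q_u$ be the probability that $B_k$ fails under the new laws, given $\omega_1,\dots,\omega_u$. Then
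\begin{equation}\label{e:ind}
1-(f^u)^s\ge q_u\exp\Big\{-\tau(s)\sum_{j>u}\theta_j\Big\}\quad(s\ge s_{u+1}).
\end{equation}
For the last child this is an equality for all $s>0$. To pass from $u$ to $u-1$, apply $\E_u$ at $s=s_u$, use $\E_uq_u\ge e^{-\theta_u\tau(s_u)}q_{u-1}$, and apply Step 2.

\emph{Step 4: proof of \eqref{e:ta}.} We show $\ln f^0\le\sum_u\theta_u^0-1$. This is trivial if the sum is at least $1$. Otherwise take $w=0$ and let the new laws force every $\omega_u$ to be $0$. The densities are at most $e^{\lambda_u}=e^{\theta_u^0\tau(s_u)}$, and $q_0=1$. For large $s$, \eqref{e:ind} gives $1-(f^0)^s\ge1-e^{-s}$, so $f^0\le e^{-1}$. Now use \eqref{e:holder}, in which child $u$ is counted $\ell_u$ times.

\emph{Step 5: proof of \eqref{e:tb}.} Let $\Theta=\sum_u\theta_u^-$. We show $\ln f^0\le2\Theta+\sum_u\theta_u^+-1$, and may assume $\Theta\le1$. Let $1,\dots,w$ be the children with $s_u>1$. Tilt each other child by $e^{-\tau(s_u)V_u}$. The density is $e^{\tau(s_u)(\theta_u^--V_u)}$, and the new mean of $V_u$ is at most $\theta_u^-$.

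Put $y=1-\sum_{u\le w}V_u\le1$. If $y>\Theta$, Markov's inequality gives $q_w\ge1-\Theta/y\ge y-\Theta$. The bound $q_w\ge y-\Theta$ is trivial otherwise. Since $\tau(1)<1$, \eqref{e:ind} at $s=1$ gives $1-f^w\ge q_w-\Theta\ge y-2\Theta$. Therefore
\[
f^w\le\exp\Big\{2\Theta-1+\sum_{u\le w}V_u\Big\}.
\]
Each remaining average replaces $e^{V_u}$ by $e^{\theta_u^+}$. Again \eqref{e:holder} completes the proof.
\end{proof}

\section{Grouped Gradient Coding Scheme Design}\label{s:code}
A \emph{task} of size $(z,b)$ asks a node to deliver $M\sum_{k\in S}g_k$, where $|S|\le z$ and $M$ has at most $b$ rows. The master has a task of size $(K,d)$. We describe how a node passes its task to its children. Repeating this down the tree gives a \emph{grouped code}.

\subsection{Encoding Phase}
A \emph{group} is a set of children with a common block $A\subseteq S$. The vector $M\sum_{k\in A}g_k$ is encoded with a real Vandermonde code of dimension $b$. Each child $u$ in the group is asked for $b_u\le b$ coordinates of the codeword, different children for different coordinates. This is a task of size $(|A|,b_u)$, and $\beta_u=b_u/b$. A child with $b_u=b$ can simply send the uncoded vector. Each child is idle or has one of three roles.
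\begin{itemize}
\item A \emph{full backup} receives the whole task.
\item The \emph{partial backups} form one group with block $S$ and lengths $b_u<b$.
\item The \emph{members} have loads $\ell_u<z$. They form groups whose blocks partition $S$.
\end{itemize}

To group the members, fix $\eta$ and one of the three weights. Let $r=1$ for $\theta^0$ and $r=2$ for $\theta^\pm$. Scan the members of positive weight in order of nonincreasing load, and close a group as soon as its total weight reaches $r$. Give it a new block whose size is its smallest load. Stop when $z$ indices have been allotted, shortening the last block if necessary. If the members run out first, none of them is used.

\subsection{Decoding Phase}
A group succeeds when the lengths received from it add up to at least $b$. The node decodes if a full backup arrives, or the partial backups succeed, or all member groups succeed. In the last case it adds the vectors of the blocks. These three routes use disjoint sets of children.

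\textbf{Example 1}: Let $S=[4]$ and $M=I$. One child is a full backup, and two children send $g_1$. Three more hold $\{2,3,4\}$ and send $x$, $y$ and $x+y$, where $x,y$ are the two halves of $g_2+g_3+g_4$. If the backup is late, the node decodes from one child of the first group and any two of the second.

\begin{lemma}\label{l:tail}
Let $V=\sum_uV_u$ and $\Psi=\sum_u\psi_u$.
(i) If $x>0$ and $\Psi(-x)\ge2$, then $\Pr(V\ge1)\ge1-e^{-x}$.
(ii) If $s\ge1$ and $\Psi(s)\ge2$, then $\Pr(V\ge1)\ge e^{-4s}$.
\end{lemma}
\begin{proof}
For (i), $\Pr(V<1)\le e^x\E e^{-xV}\le e^{-x}$. For (ii), tilt by $e^{sV}$. Then $V$ has mean $\mu\ge2$ and variance at most $\mu$. By Cantelli's inequality, $V\ge1$ has tilted probability at least $1/3$. Reveal the summands until their sum first reaches $1$. The revealed sum is then below $2$, so the revealed sequence has original probability at least $e^{-2s}$ times its tilted probability. Hence $\Pr(V\ge1)\ge e^{-2s}/3\ge e^{-4s}$.
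\end{proof}

\begin{lemma}\label{l:group}
If the members have total effective load at least $(2r+1)z$, then their blocks cover $S$, and all their groups succeed with probability at least $\exp(-2r^2\eta z)$.
\end{lemma}
\begin{proof}
Continue the scan through all members. Let $\bar m_j$ and $m_j$ be the largest and smallest loads in group $j$, so $\bar m_1<z$ and $\bar m_{j+1}\le m_j$. Before its last member joins, a group has weight below $r$, and that member has weight at most $1$. Its effective load is thus at most $r\bar m_j+m_j$. An unfinished final group contributes at most $r\bar m_j$. The total is at most $rz+(r+1)\sum_jm_j$, with the sum over closed groups. Hence $\sum_jm_j\ge z$.

The groups actually used satisfy $\sum_j\bar m_j\le2z$, since the blocks before the last have total size below $z$. It remains to show that group $j$ succeeds with probability at least $e^{-r^2s}$, where $s=\eta\bar m_j$. For $\theta^0$, the group has $\sum_u\lambda_u\ge\tau(s)$, which gives $e^{-s}$. For $\theta^-$ and $\theta^+$, monotonicity gives $\Psi(-\tau(s))\ge2$ and $\Psi(s)\ge2$, respectively, and Lemma~\ref{l:tail} applies. If $\eta=0$, every closed group succeeds surely.
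\end{proof}

\section{Runtime Analysis and Design Optimization}\label{s:time}
\subsection{Runtime Model}
A worker $w$ with load $\ell$ and message length $b$ has a random delay $X_w(\ell,b)\ge0$. An edge node has a delay $X_v(b)\ge0$, and the master has delay $0$. Delays of different nodes are independent. The completion times are $T_w=X_w$ and
\[
T_v=X_v+\min\{t:\ (Y_u)_{u:\,T_u\le t}\text{ determines }Y_v\},
\]
where $u$ ranges over the children of $v$. The runtime $T$ is the completion time of the master. We always assume Condition~\ref{k:lin}, and use Condition~\ref{k:age} only for expected runtimes.

\begin{condition}\label{k:lin}
For each integer $a\ge1$, if $\ell'\le a\ell$ and $b'\le ab$, then $X_w(\ell',b')$ is stochastically at most $aX_w(\ell,b)$, and $X_v(b')$ is stochastically at most $aX_v(b)$.
\end{condition}
\begin{condition}[Aging]\label{k:age}
Every delay satisfies $\Pr(X>at)\le\Pr(X>t)^a$ for all $t\ge0$ and integers $a\ge1$.
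\end{condition}

Condition~\ref{k:age} is a weak form of the ``new better than used'' property \cite{barlow}, and it has the usual closure property. Let $T$ be built from independent such variables by sums, minima and maxima. Each variable is stochastically at most $a$ times the minimum of $a$ independent copies of itself. By monotonicity and homogeneity the same holds for $T$, so $\Pr(T>at)\le\Pr(T>t)^a$. Summing over $a$ yields
\begin{equation}\label{e:age}
\Pr(T\le t)\ge\tfrac12\quad\Longrightarrow\quad\E T\le2t .
\end{equation}

In \cite{tang}, a worker's delay is a multiple of its load, plus an exponential variable, plus two scaled geometric variables. An edge node's download and upload add two more scaled geometric variables. Each summand satisfies Condition~\ref{k:age}. Thus both conditions hold, and they still hold if upload times are proportional to message lengths.

\subsection{Optimization with Decoding Edge Nodes}
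Fix a deadline $t$, and give each node at depth $i$ an allowance $t_i$. For $\mathcal C_0$, let $t_L=6^Lt$ and $t_i=t$ for $i<L$. For $\mathcal C_1$, let $t_i=34^it$. A node is \emph{on time} if its own delay is within its allowance. The input consists of the on-time probabilities for loads in $[K]$ and lengths in $[d]$. Let $\rho\le1/2$ be a lower bound on the positive numbers among these probabilities and their complements.

For each node and task size we compute a grouped code and a number $P_v(z,b)$. This number is the probability of an event, determined by which nodes in the subtree of $v$ are on time, on which $v$ finishes within the sum of the allowances of its own and the deeper layers. Arguments above $K$ or $d$ are read as $K$ or $d$. For $\mathcal C_0$, all lengths are $d$ and there are no partial backups.

\medskip\noindent\textbf{Algorithm 1}. For a worker, $P_w(z,b)$ is its on-time probability. Process every other node $v$, with $n$ children, after its children. For each $(z,b)$ do the following.
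\begin{enumerate}
\item Try each weight ($\theta^0$ for $\mathcal C_0$; $\theta^-$ and $\theta^+$ for $\mathcal C_1$). Try $\eta=0$ and all powers of $5/4$ in $[\rho^N/(10K),N\ln(1/\rho)]$. For $\mathcal C_1$, also try $\varphi=-\infty$ and all nonzero integers with $|\varphi|\le3dN\ln(1/\rho)$.
\item Using $\sigma_u=P_u(\ell_u,b_u)$, give each child two scores. Its member score is the largest $\ell_u\theta_u$ over $\ell_u<z$ and $b_u\le b$, rounded down to a multiple of $z/(2n)$. Its partial-backup score is the largest $\psi_u(\varphi)$ over $b_u<b$ with $\ell_u=z$, rounded down to a multiple of $1/n$.
\item For each possible pair of total scores, find a role assignment with those totals that minimizes $\prod(1-P_u(z,b))$ over the full backups. This is a dynamic program over the children, with $O(n^4)$ pairs of totals.
\item Form the groups for each assignment, and compute the decoding probability by convolution. Keep the best candidate, and multiply its probability by the on-time probability of $v$.
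\end{enumerate}
Finally, replace each entry by the best entry with $z'\ge z$ and $b'\ge b$. This is valid because smaller tasks have stochastically smaller delays.

\begin{theorem}\label{t:main}
Assume Condition~\ref{k:lin}. Put $A_0=6^L+L-1$ and $A_1=\sum_{i=1}^L34^i$. For $j\in\{0,1\}$ and every $t$, Algorithm 1 returns a grouped code in $\mathcal C_j$ whose runtime $\hat T$ satisfies
\begin{equation}\label{e:main}
\Pr(\hat T\le A_jt)\ \ge\ P_{\rm master}(K,d)\ \ge\ \sup_{\mathcal C_j}\Pr(T\le t).
\end{equation}
The number of real operations, including exponentials and logarithms, is polynomial in $N$, $K$, $\log(1/\rho)$ and, for $j=1$, in $d$.
\end{theorem}

The proof is in Appendix~\ref{a:main}. No probability is lost in \eqref{e:main}, so any chosen quantile of the runtime can be approximated within $A_j$, even for heavy-tailed delays.

\begin{corollary}\label{c:mean}
Under Conditions~\ref{k:lin} and~\ref{k:age}, and for any $\epsilon>0$, bisection on $t$ yields a code with $\E\hat T\le(4A_j+\epsilon)\inf_{\mathcal C_j}\E T$.
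\end{corollary}
\begin{proof}
Let $T^*$ be the infimum. By Markov's inequality and \eqref{e:main}, $P_{\rm master}(K,d)\ge1/2$ for every $t>2T^*$. Bisection therefore finds a $t\le2(1+\epsilon')T^*$ that passes this test, for any $\epsilon'>0$. Then \eqref{e:age} gives $\E\hat T\le2A_jt$.
\end{proof}

No such ratio is possible for equal-load threshold codes. Take $n$ edge nodes with $m$ workers each, $K=nm$, and no other delays than computation. Let half the workers of each edge node need time $1$ per sub-dataset, and the rest time $m$. A threshold code either waits for a slow worker or has load above $m/2$. Using only the fast workers takes time $2$.

\subsection{Optimization with Unrestricted Edge Nodes}\label{s:all}
Now suppose that delays do not depend on message lengths, as when latency or outages dominate. We let edge nodes forward, recode and adapt in any way. We assume only that the sets $S_w$ are fixed in advance, and that nothing computed by $w$ reaches the master before
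\[
C_w=X_w(\ell_w)+\sum_{v\text{ above }w}X_v .
\]
Every such scheme needs at least the \emph{coverage time}
\[
C=\max_{k\in[K]}\ \min_{w:\,k\in S_w}C_w ,
\]
and forwarding all partial gradients attains it. The variables $C_w$ are dependent, so Theorem~\ref{t:trade} does not apply. We use a different recursion.

For a deadline $t$, let $\lambda_v=-\ln\Pr(X_v>t)$, written $\lambda_w(\ell)$ for a worker. Let $\pi_v$ be the probability that all proper ancestors of $v$ have delay at most $t$, and delete the nodes with $\pi_v=0$. Put $h(x)=\ln(eK/x)$ and $\alpha=2^{-L-2}$. Let $\Gamma=\{1,\frac12,\frac14,\dots,\varepsilon\}$, where $\varepsilon$ is the largest power of two not exceeding $\alpha/N$. For $\gamma\in\Gamma$, workers $w$ and other nodes $v$, define
\begin{align*}
G_w(\gamma)&=\max\{\ell\gamma':\ \ell\in[K],\ \gamma'h(\ell)\le\pi_w\lambda_w(\ell)\},\\
H_v(\gamma)&=\min\Big\{K\gamma,\sum_{u\text{ child of }v}G_u(\gamma)\Big\},\\
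G_v(\gamma)&=\max\{H_v(\gamma'):\ \gamma'h(H_v(\gamma')/\gamma')\le\pi_v\lambda_v\}.
\end{align*}
The maxima are over $\gamma'\in\Gamma$ with $\gamma'\le\gamma$, and an empty maximum is $0$. Informally, $G_v(\gamma)$ is the total protection that the subtree can supply when no index receives more than $\gamma$. Let $R(t)=H_{\rm master}(1)$.

\begin{theorem}\label{t:all}
Assume Conditions~\ref{k:lin} and~\ref{k:age}, length-independent delays, and $N\ge3$.
\begin{enumerate}
\item[(i)] If $R(t)<\alpha K/2$, every placement has $\Pr(C>t)\ge1/20$.
\item[(ii)] If $R(t)\ge\alpha K/2$, a placement with $\E C\le2^{O(L)}t\log\log N$ can be found in time polynomial in $N$ and $K$.
\end{enumerate}
Consequently, bisection on $t$ gives a scheme whose expected runtime is within $2^{O(L)}\log\log N$ of the minimum over all schemes of this subsection.
\end{theorem}

The proof is in Appendix~\ref{a:all}. It gives each worker a cyclic interval of indices. Such an interval is covered by four dyadic intervals of at most four times its total length. Dyadic intervals are nested or disjoint, so the master can add the sums over the maximal ones it receives. Thus four gradient-sized sums per worker suffice, at a further constant factor.

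\section{Related Works}\label{s:rel}
Gradient coding and fractional repetition are due to Tandon et al.\ \cite{tandon}. For a prescribed number of stragglers, communication cost was studied in \cite{ye,jahani}, unequal speeds in \cite{hwang}, and trees in \cite{reduce,tang,gholami}. Using an erasure code inside each fractional repetition group is an idea of Kadhe et al.\ \cite{kadhe}.

For identical workers with random failures or delays, the merits of disjoint groups were shown by Yu and Gibbons \cite{yu}, Wang et al.\ \cite{swang}, and Behrouzi-Far and Soljanin \cite{behrouzi}. Li et al.\ \cite{li} posed the minimum expected coverage time problem for one heterogeneous layer. Their upper bound uses random placement and collects logarithmically more results than their lower bound. Mills et al.\ \cite{mills} studied placement in hierarchical failure domains under a combinatorial objective. Table~\ref{tab} compares the settings.

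\begin{table}[t]
\caption{Settings of Related Works.}\label{tab}
\centering
\begin{tabular}{cccc}
\hline
Ref. & Layers & Straggler model & Lengths designed\\
\hline
\cite{ye,jahani} & 1 & threshold & yes\\
\cite{swang,behrouzi} & 1 & random, identical & no\\
\cite{li} & 1 & random, heterogeneous & no\\
\cite{tang} & 2 & threshold, tuned by means & no\\
\cite{gholami} & 2 & threshold & yes\\
This work & $L$ & random, heterogeneous & yes, in $\mathcal C_1$\\
\hline
\end{tabular}
\end{table}

Several of our tools are classical. Step 1 of Theorem~\ref{t:trade} is a mixed-norm \cite{benedek} version of the argument for Finner's inequality \cite{finner}. Step 2 is a form of the closure theorem for increasing failure rate average \cite{barlow}. Logarithmic moment generating functions serve as effective sizes in stochastic load balancing \cite{krt}, and our grouping rule is next-fit bin covering \cite{assmann}. Appendix~\ref{a:all} uses a weighted second moment, as in percolation on trees \cite{lyons}, and the wrap-around allocation of \cite{hwang,tang} in a different order.

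\section{Conclusion}\label{s:con}
At any fixed depth, and under our conditions on independent delays, the minimum runtime of hierarchical gradient codes with predetermined messages can be approximated within a constant. Loads are unrestricted, and so are message lengths when the code is linear with full-rank edge encoders. When lengths do not affect delays, a factor of order $\log\log N$ suffices against arbitrary edge processing. We do not know whether that factor can be made constant, or whether the rank condition can be removed. Adaptive edge messages under bandwidth limits, and workers that report partial results, are also not covered.

\appendices
\section{Proof of Theorem \ref{t:main}}\label{a:main}
We first show that a single additive score suffices to choose the partial backups.

\begin{lemma}\label{l:backup}
Let $V$ and $\Psi$ be as in Lemma~\ref{l:tail}. There is a $\varphi$, equal to $-\infty$ or a nonzero integer, with the following property. Every sum $V'$ of the same form whose function $\Psi'$ satisfies $\Psi'(\varphi)\ge\Psi(\varphi)-1$ has
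\[
\Pr(V'\ge1)\ge\Pr(V\ge33).
\]
\end{lemma}
\begin{proof}
We may assume $\Pr(V\ge33)>0$. If $\operatorname{ess\,inf}V\ge2$, take $\varphi=-\infty$. Otherwise let $\mu(j)$ be the mean of $V$ after tilting by $e^{-jV}$. It decreases to a limit below $2$. One more unit of tilt divides each arrival probability by at most $e$, so $\mu(j)\le e\mu(j+1)$.

Suppose that $\mu(1)\ge6$. Let $j$ be the largest integer with $\mu(j)\ge6$, so that $\mu(j)<17$. The tilted variance is at most $\mu(j)$. By Cantelli's inequality, the tilted probabilities of $V<3$ and $V\ge33$ are at most $0.4$ and $0.1$. Undoing the tilt gives
\[
\Pr(V<33)\ge\tfrac12e^{3j}\,\E e^{-jV}\ge e^{2j-j\Psi(-j)} .
\]
With $\varphi=-j$, the right side is at least $e^{j-j\Psi'(-j)}\ge\Pr(V'<1)$.

Suppose instead that $\mu(1)<6$. Then $\E V<6e$ and $\Psi(1)\le(e-1)\E V<29$. Let $\varphi=s$ be the least positive integer with $\Psi(s)\ge3$. It exists because $\Psi(s)\ge33+s^{-1}\ln\Pr(V\ge33)$. Lemma~\ref{l:tail} gives $\Pr(V'\ge1)\ge e^{-4s}$. By Chernoff's bound, $\Pr(V\ge33)$ is at most $e^{29-33}$ if $s=1$, and at most $e^{-30(s-1)}$ if $s\ge2$. Both are at most $e^{-4s}$.
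\end{proof}

In our application, every probability is that of an event determined by at most $N$ on-time indicators. It is therefore $0$, $1$, or in $[\rho^N,1-\rho^N]$. Also $\beta_u\ge1/d$, so $\mu(j)<2+N\rho^{-N}e^{-j/d}$ in the proof above. Hence both $j$ and $s$ lie in the range searched by Algorithm 1.

Let $c=6$ for $\mathcal C_0$ and $c=34$ for $\mathcal C_1$.

\begin{lemma}\label{l:layer}
Let the children of $v$ hold sets $S_u\subseteq\Omega$, where $|\Omega|\ge cz$, and have lengths $b_u$. Let them arrive independently with probabilities at most $P_u(|S_u|,b_u)$. For $\mathcal C_0$, let $E$ be the event that the arriving sets cover $\Omega$. For $\mathcal C_1$, let $E$ be the event that $\sum_{u:\,k\in S_u}\omega_ub_u\ge34b$ for all $k\in\Omega$. Then some candidate of Algorithm 1 for $(z,b)$ decodes with probability at least $\Pr(E)$.
\end{lemma}
\begin{proof}
Children with empty sets are idle. For the others, raise the arrival probability to $P_u(\min\{|S_u|,z\},\min\{b_u,b\})$. This can only increase $\Pr(E)$. Put $\beta_u=\min\{1,b_u/b\}$.

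Define a reference assignment as follows. A child with $|S_u|<z$ is a member. A child with $|S_u|\ge z$ is a full backup if $b_u\ge b$, and a partial backup otherwise. Then $E\subseteq E_1\cup E_2\cup E_3$, where
\begin{itemize}
\item $E_1$ is the arrival of some full backup;
\item $E_2$ is the event $\sum V_u\ge33$ for the partial backups;
\item $E_3$ is the event $B$ of Theorem~\ref{t:trade} for the members.
\end{itemize}
These three events are independent, as are the three decoding routes of any candidate. It suffices to find a candidate whose routes succeed with probabilities at least $\Pr(E_1)$, $\Pr(E_2)$ and $\Pr(E_3)$.

Choose $\varphi$ by Lemma~\ref{l:backup}. Write $\Pr(E_3)=e^{-a}$. If $0<a<\infty$, choose $\eta$ on the grid with
\[
\frac45\cdot\frac{a}{2r^2z}\le\eta\le\frac{a}{2r^2z}.
\]
For $\mathcal C_0$, \eqref{e:ta} gives $\kappa^0\ge6z-2.5z=3.5z$. For $\mathcal C_1$, \eqref{e:tb} gives $2\kappa^-+\kappa^+\ge34z-10z$, so one of $\kappa^\pm$ is at least $8z$, and we choose that weight. If $a=0$, the members that arrive surely already supply every index, so $\eta=0$ gives $\kappa^0\ge|\Omega|$ or $\kappa^-\ge|\Omega|$. In each case the effective load is at least $(2r+1)z+z/2$. If $a=\infty$, nothing is required of the members and any choice will do.

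Consider the candidate that has the same rounded totals as the reference assignment. By step 3 of the algorithm, some full backup arrives with probability at least $\Pr(E_1)$. Rounding loses at most $1$ in the partial-backup score, so by Lemma~\ref{l:backup} the second route succeeds with probability at least $\Pr(E_2)$. Rounding loses at most $z/2$ in effective load, so by Lemma~\ref{l:group} the third route succeeds with probability at least $e^{-2r^2\eta z}\ge e^{-a}$ when $a<\infty$.
\end{proof}

Now fix any code in the class. For a worker, let $F_w=\{X_w\le t\}$. For any other node, let $F_v$ be the event that $X_v\le t$ and that $Y_v$ is determined by the children $u$ for which $F_u$ occurs. By induction, $T_v\le t$ implies $F_v$. The events of siblings are independent. We claim that each used node $v$ at depth $i$ satisfies
\begin{equation}\label{e:claim}
P_v(c^i\ell_v,c^ib_v)\ge\Pr(F_v).
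\end{equation}

For workers this is Condition~\ref{k:lin}. For another node, put $z=\min\{K,c^i\ell_v\}$ and $b=\min\{d,c^ib_v\}$. Let $\Omega$ consist of $c^{i+1}$ copies of each index in $S_v$. Give child $u$ all copies of the indices in $S_u\cap S_v$, and length $c^{i+1}b_u$. Let it arrive when $F_u$ occurs. By the induction hypothesis and monotonicity of the tables, Lemma~\ref{l:layer} applies. If the arriving children determine $Y_v$, then $E$ occurs, by coverage for $\mathcal C_0$ and by \eqref{e:cut} for $\mathcal C_1$. Finally, by Condition~\ref{k:lin}, the on-time probability of $v$ at length $b$ is at least $\Pr(X_v(b_v)\le t)$. This proves \eqref{e:claim}.

At the master, \eqref{e:claim} is the second inequality in \eqref{e:main}. The first holds because $t_1+\dots+t_L=A_jt$. Each message of the output has the form $M_v\sum_{k\in S_v}g_k$. For $j=1$, deleting dependent rows of $M_v$ loses no information and makes no delay stochastically larger, and it puts the code in $\mathcal C_1$. All tables and grids have polynomial size, which gives the operation count. \hfill$\blacksquare$

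\section{Proof of Theorem \ref{t:all}}\label{a:all}
\subsection{Lower Bound}
Fix a placement. We find an inexpensive cut for many indices, and then show that with constant probability one of these cuts is late.

\emph{Step 1: comparison with the recursion.} Define functions on $[K]$ from the leaves upward. Let $I_w=\mathbf 1_{S_w}$ for a worker, and $I_v=\sum_uF_u$, summed over children, for other nodes. For $v$ other than the master, let $\gamma_v$ be the largest $\gamma\in\Gamma$ for which $\{I_v\ge\gamma\}$ is nonempty and
\[
\gamma\,h(|\{I_v\ge\gamma\}|)\le\pi_v\lambda_v .
\]
Take $\gamma_v=0$ if there is none, and put $F_v=\min\{\gamma_v,I_v\}$. We claim that
\begin{equation}\label{e:dom}
\sum_k\min\{\gamma,F_v(k)\}\le G_v(\gamma)\qquad(\gamma\in\Gamma).
\end{equation}
This is immediate for workers and when $\gamma_v=0$. Otherwise put $\gamma'=\min\{\gamma,\gamma_v\}$. By induction and subadditivity of $\min\{\gamma',\cdot\}$, the left side is at most $H_v(\gamma')$. It is also at least $\gamma'|\{I_v\ge\gamma_v\}|$. Since $h$ is decreasing, $\gamma'$ is admissible in the definition of $G_v(\gamma)$. This proves \eqref{e:dom}.

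If $R(t)<\alpha K/2$, it follows that $\sum_kI_{\rm master}(k)<\alpha K/2$. Hence $I_{\rm master}\le\alpha$ on a set $\mathcal K$ of at least $K/2$ indices.

\emph{Step 2: cuts.} If $\gamma_v<1$, put $\gamma_v^+=\max\{2\gamma_v,\varepsilon\}$ and $A_v=\{I_v\ge\gamma_v^+\}$. If $\gamma_v=1$, put $A_v=\emptyset$. When $A_v\ne\emptyset$, let $\theta_v=\lambda_v/h(|A_v|)$. Maximality of $\gamma_v$ gives $\pi_v\theta_v<\gamma_v^+$.

For $k\in\mathcal K$, descend from the master along all branches, stopping at any node with $k\in A_v$. Let $\Pi_k$ be the antichain of stopping nodes. A stopping node has $\pi_v\theta_v\le2F_v(k)+\varepsilon$. Any other visited node with $F_v(k)<1$ has $I_v(k)\le2F_v(k)+\varepsilon$.

Consider the sum of $\pi_v\theta_v$ over the stops so far and of $I_v(k)$ over the other nodes visited at the current depth. It starts at no more than $\alpha$. At each depth it at most doubles, apart from an extra $\varepsilon$ per node. So it never exceeds $2^L(\alpha+N\varepsilon)\le1/2$, which also shows inductively that $F_v(k)<1$ at all visited nodes. A visited worker holding $k$ has $I_w(k)=1$ and must therefore be a stop. Thus $\Pi_k$ separates the master from all holders of $k$, and
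\begin{equation}\label{e:cheap}
\sum_{v\in\Pi_k}\pi_v\theta_v\le\tfrac12 .
\end{equation}

\emph{Step 3: second moment.} Let $D_v$ indicate that all proper ancestors of $v$ have delay at most $t$. Define
\begin{align*}
\zeta_v&=1-D_v+D_ve^{\lambda_v}\mathbf 1[X_v>t],\\
Z_k&=\mathbf 1\Big[\sum_{v\in\Pi_k}D_v\theta_v\le1\Big]\prod_{v\in\Pi_k}\zeta_v .
\end{align*}
If $Z_k>0$, every holder of $k$ has a delay above $t$ on its path, so $C>t$. Given the ancestors of $v$, the variable $\zeta_v$ has mean $1$ and second moment $e^{D_v\lambda_v}$. Since $\Pi_k$ is an antichain, \eqref{e:cheap} and Markov's inequality give $\E Z_k\ge1/2$.

For $j,k\in\mathcal K$, put $\Pi=\Pi_j\cap\Pi_k$. In $Z_jZ_k$, bound the two indicators by $\mathbf 1[\sum_\Pi D_v\theta_v\le1]$. No node of $\Pi_j\cup\Pi_k$ is a proper ancestor of a node of $\Pi$. Averaging over these nodes, deepest first, gives
\begin{align*}
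\E Z_jZ_k&\le\E\Big[\mathbf 1\Big[\sum_{\Pi}D_v\theta_v\le1\Big]e^{\sum_\Pi D_v\theta_vh(|A_v|)}\Big]\\
&\le1+\sum_{v\in\Pi}\pi_v\theta_v\frac{eK}{|A_v|},
\end{align*}
where the second line uses convexity of the exponential. A node $v$ belongs to $\Pi_j$ for at most $|A_v|$ indices $j$. Thus $\sum_j\E Z_jZ_k\le K+eK/2<2.5K$. By the Cauchy--Schwarz inequality,
\[
\Pr(C>t)\ge\frac{(|\mathcal K|/2)^2}{2.5K|\mathcal K|}\ge\frac1{20}.
\]

\subsection{Upper Bound}
\emph{Step 1: tracing the recursion.} Suppose that $R(t)\ge\alpha K/2$. Follow the maximizers down from the master, discarding nodes of value $0$. Whenever $H_v(\gamma')$ is smaller than the sum over the children, multiply the values and the parameters $\gamma'$ of all proper descendants by the ratio of the two. This gives each remaining node a value $U_v>0$ and a new parameter $\gamma_v\in(0,1]$, and each remaining worker a load $\ell_w$.

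By construction, $U_{\rm master}=R(t)\le K$ and $U_w=\ell_w\gamma_w$. Each other $U_v$ is the sum of its children's values, and $\gamma$ does not increase down the tree. Below the master, with $h_v=h(U_v/\gamma_v)\ge1$,
\begin{equation}\label{e:plan}
U_v\le K\gamma_v,\qquad\gamma_vh_v\le\pi_v\lambda_v .
\end{equation}
The rescaling preserves \eqref{e:plan} because it leaves $U_v/\gamma_v$ unchanged.

\emph{Step 2: placement.} Round each $\gamma_w$ down to a power of two, $c_w$. List the workers by nonincreasing $c_w$, breaking ties in depth-first order. Let $m=8/\alpha$. In this order, give the workers consecutive arcs of lengths $m\ell_w$ on the cycle $[K]$. Let $f_v(k)$ be the sum of $c_w$ over the workers in the subtree of $v$ whose arcs contain $k$, counted with multiplicity.

The average of $f_{\rm master}$ is at least $mR(t)/(2K)\ge2$. The numbers $c_w\le1$ are wound around the cycle in nonincreasing order, so any two values of $f_{\rm master}$ differ by at most $1$. Hence $f_{\rm master}\ge1$.

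The workers in the subtree of $v$ with a given $c_w$ occupy one arc. Their distinct values $c_w$ add up to at most $2\gamma_v$. Therefore
\begin{equation}\label{e:flow}
f_v\le(m+2)\gamma_v,\qquad\sum_{k<K}|f_v(k+1)-f_v(k)|\le4\gamma_v .
\end{equation}

\emph{Step 3: a longer deadline.} Put
\begin{gather*}
J=\lceil\log_2\ln(eN)\rceil,\qquad\xi=2^{-L-3}/J,\\
\Lambda=\ln(6LJ/\xi),\qquad a=\lceil2^{L+4}(m+2)(J+\Lambda)\rceil .
\end{gather*}
Let $\omega_v$ indicate that the delay of $v$ under the new placement is at most $amt$. Let $\sigma'_v=\E\omega_v$, and define $\lambda'_v,\pi'_v,D_v$ for this deadline. The two conditions give $\lambda'_v\ge a\lambda_v$ and $\pi'_v\ge\pi_v$.

We need the following bound, where $\omega$ has mean $\sigma=1-p$ and $\lambda=-\ln p$:
\begin{equation}\label{e:mgf}
\E e^{-y\omega/\sigma}\le e^{-y/2}\qquad(0\le y\le\lambda).
\end{equation}
It is trivial if $p=0$. Otherwise, by log-convexity it suffices to check $y=\lambda$, where it reads $e^{-\lambda/\sigma}\le\sqrt p/(1+\sqrt p)$. The left side is at most $\min\{p,1/e\}$. The right side is increasing in $p$, and it is at least $p$ for $p\le1/e$. This proves \eqref{e:mgf}.

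\emph{Step 4: descending the layers.} Let $y_v(k)=D_vf_v(k)/\pi'_v$. Put $W_0=f_{\rm master}$ and
\[
W_i(k)=\sum_{v\text{ at depth }i}y_v(k)\,\omega_v/\sigma'_v .
\]
Note that $W_{i-1}$ is the sum of $y_v$ over the nodes at depth $i$. Condition on the layers above depth $i$. Divide the nodes at depth $i$ into $J$ classes: class $j<J$ has $2^{j-1}\le h_v<2^j$, and class $J$ has $h_v\ge2^{J-1}$.

For each class, cut $[K]$ into as few intervals as possible so that, on each interval, the variations of the functions $y_v$ in the class add up to at most $\xi$. The expected number of intervals is at most $3e^{2^j}/\xi$. Indeed, for $j<J$, \eqref{e:flow} bounds the expected total variation by
\[
4\sum_v\gamma_v=4\sum_v\frac{U_ve^{h_v}}{eK}\le2e^{2^j},
\]
and greedy cutting uses at most $1+\text{variation}/\xi$ intervals. For $j=J$, the endpoints of the arcs give at most $2N+1\le3e^{2^J}$ intervals.

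On one interval, let $y_v^-$ be the minimum of $y_v$. Put $s_j=a2^{j-1}/(m+2)$ and $\Delta_j=(2^j+\Lambda)/s_j$. By \eqref{e:plan} and \eqref{e:flow}, $s_jy_v^-\le\lambda'_v$. Chernoff's bound and \eqref{e:mgf} give
\[
\Pr\Big(\sum_vy_v^-\omega_v/\sigma'_v<\tfrac12\sum_vy_v^--\Delta_j\Big)\le e^{-2^j-\Lambda}.
\]
The union of these events over all depths, classes and intervals has probability at most $3LJe^{-\Lambda}/\xi=1/2$.

Outside this union, for all $i$ and $k$,
\[
W_i(k)\ge\tfrac12W_{i-1}(k)-J\xi-\sum_j\Delta_j .
\]
Here $J\xi=2^{-L-3}$ and $\sum_j\Delta_j\le2(m+2)(J+\Lambda)/a\le2^{-L-3}$. Since $W_0\ge1$, we get $W_L\ge2^{-L}-2^{-L-1}>0$. Every index then has a holder whose path has all delays at most $amt$. Thus $\Pr(C\le Lamt)\ge1/2$, and \eqref{e:age} gives
\[
\E C\le2Lamt=2^{O(L)}t\log\log N .
\]

For the final assertion, find by bisection a deadline $t$ that satisfies (ii) while $t/2$ satisfies (i). Every scheme then has expected runtime at least $t/40$. \hfill$\blacksquare$

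\end{document}
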